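\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Zbb}{\mathbb Z}
\newcommand{\Tbb}{\mathbb T}
\newcommand{\Cbb}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\Kcal}{\mathcal K}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Gcal}{\mathcal G}
\newcommand{\Ncal}{\mathcal N}
\newcommand{\Rcal}{\mathcal R}
\newcommand{\Sfrak}{\mathfrak S}
\newcommand{\Cfrak}{\mathfrak C}
\newcommand{\eb}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\Nreg}{N_{\mathrm{reg}}}
\DeclareMathOperator{\tr}{tr}
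\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{M$^2$-Stochastic Realization: Markov Models of Rational Spectra and Their State Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stochastic realization problem for multivariate and multidimensional (M$^2$) signals, in which a stationary random field on $\Zbb^d$ is to be written as a linear output of a finite-dimensional nearest-neighbor Markov field, called the state. We show that a field with a spectral density has such a realization if and only if the density is rational. Our main result determines the size of the state. For a bounded and coercive rational $m\times m$ density of degree $n\ge1$ per variable, the least state dimension lies between $n/(2d)$ and $6^dmn$. It is therefore linear in the degree for every $d$, although the density has on the order of $n^d$ coefficients. When $d\geq2$ and the state is required to have a bounded and coercive spectrum too, dimension $15m(n+1)^{d/2}$ suffices for every matrix fraction of degree $n$ whose numerator and denominator are invertible on the torus. For fixed $d\ge2$, the two orders $mn$ and $mn^{d/2}$ are optimal. They are in fact the minimal orders for the extension of almost all feasible covariance data on $\{-n,\dots,n\}^d$, and a $\tau$-divergence estimator attains both.
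\end{abstract}

\section{Introduction}\label{sec:intro}

This paper deals with the representation of a multivariate and multidimensional (M$^2$) stationary random field by a finite-dimensional system. The question arises in spectral estimation. Zhu, Ferrante, Karlsson, and Zorzi \cite{ZFKZ} proved that strictly feasible covariance data on $\Zbb^d$ are always matched by a rational spectral density, which is computed by minimizing a suitable $\tau$-divergence; see also \cite{RKL,ZZ} for the scalar case. Rationality was sought because it should lead to a finite-dimensional realization theory, and the construction of realizations was left open in \cite[Section~8]{ZFKZ}. The usual route is blocked, since a positive trigonometric polynomial in several variables seldom has a polynomial spectral factor \cite{GW}.

For $d=1$ the theory is classical \cite{Doob,Akaike,LP}. A state is a Markov process of which the signal is a linear function. A process with a spectral density has a finite-dimensional state exactly when the density is rational. The least dimension of the state equals the rank of the Hankel matrix of covariances, which is half the McMillan degree of the density. These statements do not mention spectral factors, so one can ask whether they survive in several dimensions.

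Much less is known for $d\geq 2$. Fields with a bounded and coercive density are themselves Markov, with some finite range, when the inverse density is a trigonometric polynomial \cite{Rozanov,Woods}. Attasi \cite{Attasi} developed a realization theory for a separable class of planar models. Rocha and Willems \cite{RW} defined the state of a deterministic system through a Markov property and related it to first-order equations for $d=2$. The results closest to ours come from physics. Schuch, Wolf, and Cirac \cite{SWC} showed that translation-invariant Gaussian tensor network states have rational symbols. Recently, Tam, Musk, and Dai \cite{TMD} proved, for two families of Gaussian fermionic states in dimension two, that an area law for the R\'enyi-$0$ entropy is equivalent to an exact Gaussian tensor network representation, with a bond dimension determined by that entropy. In higher dimensions there is a counting obstacle. A rational function of degree $n$ in each variable has on the order of $n^d$ coefficients, whereas a first-order model with $N$ states has on the order of $N^2$. This suggests that for $d\geq3$ the state must be much larger than the degree.

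Our purpose is to show that both classical statements nevertheless extend to every dimension, the second one up to constants. First, a spectral density has a finite-dimensional Markov realization if and only if it is rational (Theorem~\ref{thm:exist}). The density may be unbounded or singular, and the Markov property holds across all cuts of the lattice, finite or not. Second, if $\Phi$ is a nonconstant, bounded, and coercive rational $m\times m$ density, then its least state dimension $N(\Phi)$ satisfies
\[
\frac{\deg\Phi}{2d}\le N(\Phi)\le 6^d m\deg\Phi ,
\]
where $\deg\Phi$ is the least degree per variable of a matrix fraction for $\Phi$ (Theorem~\ref{thm:main}). This is the main contribution of the paper. The state is produced by a filter bank that depends only on $d$ and on the degree. Its spectrum is rank deficient, and this is how the counting obstacle is avoided. Third, we consider \emph{regular} realizations, whose state has a bounded and coercive spectrum. For $d\geq2$ they exist with dimension $O(mn^{d/2})$ for every fraction of degree $n\geq1$ whose numerator and denominator are invertible on the torus (Theorem~\ref{thm:regular}). Finally, for fixed $d\ge2$ and almost all feasible covariance data on a cube, the estimator of \cite{ZFKZ} with a white prior and a suitable parameter has, within constant factors, the smallest realizations of both kinds among all extensions (Theorem~\ref{thm:partial}).

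The paper is organized as follows. Section~\ref{sec:background} fixes the notation, and Section~\ref{sec:problem} states the realization problem. Section~\ref{sec:rank} derives lower bounds from Hankel ranks. In Section~\ref{sec:linear} we construct a state of linear dimension. Section~\ref{sec:exist} treats arbitrary integrable rational densities, and Section~\ref{sec:regular} treats regular realizations. Section~\ref{sec:partial} returns to covariance extension, and Section~\ref{sec:conclusions} concludes. Three auxiliary facts are proved in the Appendix.

\section{Background}\label{sec:background}

All random fields are zero-mean, complex, second-order stationary, and indexed by $t\in\Zbb^d$. Let $\eb_1,\dots,\eb_d$ be the unit vectors. We write $z_j$ both for the delay $(z_ju)(t)=u(t-\eb_j)$ and for its symbol $e^{-i\theta_j}$, where $\theta\in\Tbb^d=(-\pi,\pi]^d$. Thus a function $F=\sum_kF_kz^k$ on the torus acts on sequences and fields by $(Fu)(t)=\sum_kF_ku(t-k)$. The normalized Lebesgue measure is $\mu$.

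A $\Cbb^m$-valued field $y$ with covariances $\Sigma_k=\E\,y(t+k)y(t)^*$ has the spectral density $\Phi$ if $\Phi$ is integrable and
\begin{equation}\label{eq:moments}
\Sigma_k=\int_{\Tbb^d}e^{i\langle k,\theta\rangle}\Phi\,\dd\mu
\end{equation}
for all $k\in\Zbb^d$. As in \cite{ZFKZ}, $\Sfrak_m$ is the set of bounded and coercive densities, i.e., those with $aI\le\Phi\le bI$ almost everywhere for some $a,b>0$.

A polynomial matrix has \emph{degree at most $n$} if its exponents lie in $\{0,\dots,n\}^d$. For a rational density $\Phi$, we let $\deg\Phi$ be the least $n$ such that
\begin{equation}\label{eq:fraction}
\Phi=A^{-1}B\quad\text{a.e.},\qquad \det A\not\equiv0,
\end{equation}
with $m\times m$ polynomial matrices $A,B$ of degree at most $n$. For $m=1$ this is the largest of the McMillan degrees of $\Phi$ in the individual variables.

In the covariance extension problem, \eqref{eq:moments} is imposed only for $k\in\Lambda_n=\{-n,\dots,n\}^d$. Let $\Cfrak_+$ be the set of data $\{\Sigma_k\}_{k\in\Lambda_n}$ that are matched by some density in $\Sfrak_m$. It is an open cone in a real vector space of dimension $m^2(2n+1)^d$. For the white prior and an integer $\nu\ge d/2+1$, the estimator of \cite{ZFKZ} with $\tau=1-1/\nu$ matches any data in $\Cfrak_+$ by a density
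\begin{equation}\label{eq:Phinu}
\Phi_\nu=R^{-\nu},\qquad R=\sum_{k\in\Lambda_n}R_kz^k>0\ \text{ on }\Tbb^d ;
\end{equation}
see Proposition~\ref{prop:tau}.

\section{Problem formulation}\label{sec:problem}

For a field $x$ and $V\subset\Zbb^d$, let $\Hcal_x(V)$ be the closed linear span of the components of $x(t)$, $t\in V$, and put $\Hcal_x=\Hcal_x(\Zbb^d)$. Two sites are \emph{neighbors} if they differ by some $\pm\eb_j$. A \emph{cut} is a partition $(V_1,S,V_2)$ of $\Zbb^d$ such that no site of $V_1$ has a neighbor in $V_2$.

\begin{definition}\label{def:markov}
A field $x$ is \emph{Markov} if, for every cut, the projections of $\Hcal_x(V_1)$ and $\Hcal_x(V_2)$ onto $\Hcal_x\ominus\Hcal_x(S)$ are orthogonal. A \emph{Markov realization} of dimension $N$ of a density $\Phi$ consists of a $\Cbb^N$-valued Markov field $x$ and a constant matrix $C$ such that $Cx(t)$ has the spectral density $\Phi$. It is \emph{regular} if $x$ has a spectral density in $\Sfrak_N$.
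\end{definition}

For circular Gaussian fields, the definition says that the values on $V_1$ and on $V_2$ are conditionally independent given those on $S$. The problem is to decide when a realization exists, and to find the least dimension $N(\Phi)$ of a realization and the least dimension $\Nreg(\Phi)$ of a regular one.

\begin{remark}
Definition~\ref{def:markov} is the \emph{global} Markov property. For $d=1$ it includes the splitting of the past from the future by the present. Our lower bounds use only cuts with $V_1$ finite, so they also hold for the weaker local Markov property.
\end{remark}

We shall verify the Markov property in the reproducing kernel space of the field. Each $\xi\in\Hcal_x$ defines the deterministic sequence
\[
u_\xi(t)=\E\,x(t)\bar\xi ,
\]
which we call a \emph{trajectory} of $x$. The map $\xi\mapsto u_\xi$ is injective, and we denote its range by $\Kcal_x$. Two trajectories are \emph{orthogonal} if the corresponding random variables are. The next lemma is the lattice form of a well-known criterion \cite{Pitt,Kunsch}.

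\begin{lemma}\label{lem:criterion}
A field $x$ is Markov if and only if, for every cut and every $u\in\Kcal_x$ that vanishes on $S$, the sequences $\one_{V_1}u$ and $\one_{V_2}u$ belong to $\Kcal_x$ and are orthogonal.
\end{lemma}

\begin{proof}
Fix a cut. Put $\Ncal=\Hcal_x\ominus\Hcal_x(S)$, and let $\Rcal_i$ be the closure of the projection of $\Hcal_x(V_i)$ onto $\Ncal$. Then $\Rcal_1+\Rcal_2$ is dense in $\Ncal$. The trajectory $u_\xi$ vanishes on $S$ exactly when $\xi\in\Ncal$. It is supported in $V_1$ exactly when $\xi\in\Ncal_1:=\Ncal\ominus\Rcal_2$, and in $V_2$ exactly when $\xi\in\Ncal_2:=\Ncal\ominus\Rcal_1$. So the stated condition means that $\Ncal$ is the orthogonal sum of $\Ncal_1$ and $\Ncal_2$. If this holds, then $\Rcal_i=\Ncal_i$, and so $\Rcal_1\perp\Rcal_2$. Conversely, if $\Rcal_1\perp\Rcal_2$, then $\Ncal=\Rcal_1\oplus\Rcal_2$ and again $\Ncal_i=\Rcal_i$.
\end{proof}

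Suppose that $y$ has a density $\Phi\in\Sfrak_m$. Then $\Hcal_y$ consists of the sums $\sum_tv(t)^*y(t)$ with $v\in\ell^2$, and such a sum has the trajectory $\Phi v$. Hence
\begin{equation}\label{eq:kernel}
\Kcal_y=\ell^2(\Zbb^d;\Cbb^m),\qquad u\perp u'\iff\langle\Phi^{-1}u,u'\rangle_{\ell^2}=0 .
\end{equation}
With Lemma~\ref{lem:criterion} this recovers the classical fact \cite{Rozanov} that a field with a density in $\Sfrak_N$ is Markov if and only if the inverse of its density is a \emph{nearest-neighbor pencil}
\begin{equation}\label{eq:pencil}
L=L_0+\sum_{j=1}^d\bigl(L_jz_j+L_j^*z_j^{-1}\bigr),\qquad L_0=L_0^* .
\end{equation}
(For the necessity, let $V_1$ and $V_2$ be single sites.) A regular realization is therefore the same as a representation $\Phi=CL^{-1}C^*$ with $L>0$ on $\Tbb^d$.

\section{Rank analysis}\label{sec:rank}

For a finite nonempty set $V$, let $\partial V$ be the set of sites outside $V$ that have a neighbor in $V$. The Hankel rank of $V$ and the Hankel rank per unit of boundary are
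\[
\rho(V)=\rank\,[\Sigma_{t-s}]_{t\notin V,\,s\in V},\qquad \alpha(\Phi)=\sup_V\frac{\rho(V)}{|\partial V|}.
\]
A cube with $\ell$ sites per side has $|V|=\ell^d$ and $|\partial V|=2d\ell^{d-1}$.

\begin{lemma}\label{lem:area}
If $y=Cx$ with a $\Cbb^N$-valued Markov field $x$, then $\rho(V)\le N|\partial V|$ for every finite $V$.
\end{lemma}

\begin{proof}
Use the cut with $V_1=V$ and $S=\partial V$. The covariance of $\xi\in\Hcal_y(V)$ with $y(t)$, $t\notin V$, depends only on the projection of $\xi$ onto $\Hcal_x(\partial V)$. This space has dimension at most $N|\partial V|$.
\end{proof}

\begin{lemma}\label{lem:kronecker}
Let $\Phi$ be a spectral density. If $\rho(V)<|V|$ for some finite $V$, then $\Phi$ is rational. If $\alpha(\Phi)<\infty$, then such a set $V$ exists, and $\deg\Phi\le2d\,\alpha(\Phi)$.
\end{lemma}

\begin{proof}
The kernel of $[\Sigma_{t-s}]_{t\notin V,s\in V}$ consists of the vector Laurent polynomials $a$ with exponents in $V$ such that the Fourier coefficients of $\Phi a$ vanish outside $V$. If $\rho(V)<|V|$, then for each $i$ the kernel contains a vector whose only nonzero entry $a_i$ is in position $i$. Put $D=\diag(a_1,\dots,a_m)$. Then $D^*$ and $D^*\Phi=(\Phi D)^*$ are Laurent polynomials with exponents in $-V$. Multiplying both by a monomial gives \eqref{eq:fraction}, with degree at most $\ell-1$ if $V$ lies in a cube with $\ell$ sites per side. Finally, the cube with $\ell=\lfloor2d\,\alpha(\Phi)\rfloor+1$ satisfies $\rho(V)\le2d\,\alpha(\Phi)\ell^{d-1}<\ell^d$.
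\end{proof}

\section{A state of linear dimension: construction and Markov property}\label{sec:linear}

In this section we show that the lower bounds just obtained have the right order. Set
\[
c_d=2(1+6+\dots+6^{d-1})=\tfrac25(6^d-1).
\]

\begin{theorem}\label{thm:main}
If $\Phi\in\Sfrak_m$ is rational and not constant, then
\begin{equation}\label{eq:main}
\frac{\deg\Phi}{2d}\le\alpha(\Phi)\le N(\Phi)\le2c_d\,m\deg\Phi\le6^dm\deg\Phi .
\end{equation}
If $\Phi\in\Sfrak_m$ and $\Phi^{-1}$ is a trigonometric polynomial with exponents in $\Lambda_r$, $r\geq1$, then $N(\Phi)\le c_d\,mr$.
\end{theorem}

In particular, for every nonconstant scalar rational density in $\Sfrak_1$, the state dimension, the degree, and the Hankel rank per unit of boundary agree up to factors that depend only on $d$.

The standard way to turn an interaction of range $r$ into a nearest-neighbor one is to stack all the samples in a cube of side $r$, at the cost of about $r^d$ states. We use delay lines instead, one direction at a time, and pass only six linear combinations of each line on to the next direction. The first subsection constructs these combinations. The second shows that they suffice for every cut.

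\subsection{The filter bank}

Fix an integer $r\ge1$. Let $\beta$ be the cardinal B-spline of order $2r$. It is of class $C^{2r-2}$, it is supported in $[0,2r]$, and it is a polynomial of degree at most $2r-1$ between consecutive integers. On each interval $(s,s+1)$, $s\in\Zbb$, the $2r$ translates $\beta(\cdot-t)$ with $s-2r<t\le s$ are linearly independent \cite[Chapter~IX]{deBoor}. Define six filters in one variable by
\begin{equation}\label{eq:g}
g_a(z)=\sum_{k=0}^{2r-1}\beta\Bigl(k+\frac a7\Bigr)z^k,\qquad a=1,\dots,6 .
\end{equation}
The next lemma is a shift-invariant analogue of the defining property of an intersecting code \cite{CL}.

\begin{lemma}\label{lem:intersect}
Let $u,u':\Zbb\to\Cbb^p$ satisfy $u(t)\ne0$ and $u'(t')\ne0$, where $|t-t'|\le r$. Then there are $s\in\Zbb$ and $a,a'$ such that $(g_au)(s)\neq0$ and $(g_{a'}u')(s)\ne0$.
\end{lemma}

\begin{proof}
The windows $\{t,\dots,t+2r-1\}$ and $\{t',\dots,t'+2r-1\}$ contain a common set $I$ of $r$ consecutive integers. Call $s\in I$ \emph{bad} for $u$ if $(g_au)(s)=0$ for all $a$. It suffices to show that fewer than $r/2$ points of $I$ are bad for $u$, since the same then holds for $u'$.

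After selecting a component, rescaling, and taking the real part, we may assume that $u$ is real and scalar with $u(t)=1$. The spline $\sigma=\sum_ku(k)\beta(\cdot-k)$ satisfies $\sigma(s+a/7)=(g_au)(s)$. By the linear independence, $\sigma$ is a nonzero polynomial on $[s,s+1]$ for every $s\in I$. So its zeros in the union $J$ of these intervals are isolated.

For a continuous piecewise polynomial $f$, let $\zeta(f)$ be the number of connected components of its zero set in $J$. Suppose that $f\in C^1$. Between two consecutive components there is a point where $f'=0$ and $f\ne0$. Since $f$ is constant on the component of $\{f'=0\}$ through that point, this component stays inside the gap. Hence $\zeta(f)\le\zeta(f')+1$. The derivative $\sigma^{(2r-2)}$ is continuous and affine on each of the $r$ intervals, so $\zeta(\sigma^{(2r-2)})\le r$. Therefore $\sigma$ has at most $3r-2$ zeros in $J$. Each bad point accounts for six of them, and $(3r-2)/6<r/2$.
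\end{proof}

Let $\Gcal_0=\{1\}$, and let $\Gcal_j$ be the list of the $6^j$ products $g_{a_1}(z_1)\cdots g_{a_j}(z_j)$. The filter bank is the list
\begin{equation}\label{eq:bank}
\Fcal=\bigl(z_j^k\gamma\;:\;1\le j\le d,\ \ 0\le k<2r,\ \ \gamma\in\Gcal_{j-1}\bigr).
\end{equation}
It has $c_dr$ members, one of which is $1$. For $j\geq1$, every element of $\Gcal_j$ is a linear combination of the members of $\Fcal$ with index $j$. We write $\Fcal u$ for the stacked sequence $(fu)_{f\in\Fcal}$.

\begin{lemma}\label{lem:separate}
Let $(V_1,S,V_2)$ be a cut, and let $u:\Zbb^d\to\Cbb^p$ be any sequence such that $\Fcal u=0$ on $S$. Put $u_i=\one_{V_i}u$. Then $\Fcal u_i=\one_{V_i}\Fcal u$ for $i=1,2$, and the supports of $u_1$ and $u_2$ are at $\ell^\infty$-distance greater than $r$.
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the vector space of polynomials $f$ such that $fu_i=\one_{V_i}fu$ for $i=1,2$. It contains $1$. Suppose that $f\in\mathcal E$ and that both $f$ and $z_jf$ are members of $\Fcal$. We have
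\[
(z_jfu_i)(t)=\one_{V_i}(t-\eb_j)\,(fu)(t-\eb_j).
\]
If $(fu)(t-\eb_j)=(z_jfu)(t)$ is nonzero, then neither $t-\eb_j$ nor $t$ lies in $S$. These two neighbors then lie on the same side of the cut, so $\one_{V_i}(t-\eb_j)$ may be replaced by $\one_{V_i}(t)$. Thus $z_jf\in\mathcal E$. By induction on $j$, and on $k$ for each $j$, the space $\mathcal E$ contains $\Fcal$ and all the $\Gcal_j$. This proves the first claim.

Now suppose that $u_1(t)\ne0$ and $u_2(t')\ne0$ with $\|t-t'\|_\infty\le r$. We claim that for $j=0,\dots,d$ there are integers $s_1,\dots,s_j$ and filters $\gamma,\gamma'\in\Gcal_j$ with
\[
(\gamma u_1)(s_1,\dots,s_j,t_{j+1},\dots,t_d)\ne0,\qquad(\gamma'u_2)(s_1,\dots,s_j,t'_{j+1},\dots,t'_d)\ne0 .
\]
This is the hypothesis for $j=0$. To pass from $j$ to $j+1$, apply Lemma~\ref{lem:intersect} to the restrictions of $\gamma u_1$ and $\gamma'u_2$ to the lines in direction $\eb_{j+1}$ through the respective points. For $j=d$ we obtain a single site $s$ with $(\gamma u_1)(s)\ne0$ and $(\gamma'u_2)(s)\ne0$. Since $\gamma,\gamma'\in\mathcal E$, this site lies in both $V_1$ and $V_2$, a contradiction.
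\end{proof}

\subsection{The Markov property}

We say that a field $w$ \emph{splits at distance $r$} if the following holds. Whenever $u\in\Kcal_w$ is the sum of two sequences whose supports are at $\ell^\infty$-distance greater than $r$, both sequences belong to $\Kcal_w$ and they are orthogonal.

\begin{proposition}\label{prop:compress}
If a $\Cbb^p$-valued field $w$ splits at distance $r\geq 1$, then $x=\Fcal w$ is a Markov field of dimension $c_d\,pr$ that contains $w$ among its components.
\end{proposition}

\begin{proof}
Since $1\in\Fcal$, we have $\Hcal_x=\Hcal_w$. If $\xi$ has the trajectory $u$ for $w$, then it has the trajectory $\Fcal u$ for $x$. Suppose that $\Fcal u$ vanishes on the set $S$ of a cut. Then $u=u_1+u_2$ as in Lemma~\ref{lem:separate}, and the splitting property shows that $u_1$ and $u_2$ are orthogonal trajectories of $w$. Hence $\one_{V_i}\Fcal u=\Fcal u_i$, $i=1,2$, are orthogonal trajectories of $x$. Lemma~\ref{lem:criterion} applies.
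\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $y$ have the density $\Phi=A^{-1}B$, where $A,B$ have degree at most $n=\deg\Phi\geq1$. Adjoin the conjugate field, that is, put $w=(y,\Phi^{-1}y)$. By \eqref{eq:kernel} and $\det A\not\equiv0$,
\[
\Kcal_w=\{(\Phi v,v):v\in\ell^2\}=\{(u,v)\in\ell^2\times\ell^2:Au=Bv\},
\]
and $(u,v)\perp(u',v')$ exactly when $\langle v,u'\rangle_{\ell^2}=0$.

Let a trajectory be the sum of $(u_1,v_1)$ and $(u_2,v_2)$, with supports at distance greater than $n$. Both pieces lie in $\ell^2\times\ell^2$. The sequences $Au_1-Bv_1$ and $Au_2-Bv_2$ have disjoint supports and add up to zero, so both vanish. Thus both pieces are trajectories. They are orthogonal because $v_1$ and $u_2$ have disjoint supports. So $w$ splits at distance $n$, and Proposition~\ref{prop:compress} gives $N(\Phi)\le2c_d\,mn$. The lower bounds in \eqref{eq:main} follow from Lemmas~\ref{lem:area} and~\ref{lem:kronecker}.

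If $\Phi^{-1}$ has exponents in $\Lambda_r$, then $y$ itself splits at distance $r$ by \eqref{eq:kernel}, and the last assertion follows in the same way.
\end{proof}

\section{Integrable rational spectra and the existence of a realization}\label{sec:exist}

If $\Phi$ has zeros on the torus, the conjugate field may have infinite variance. If it has poles, the trajectories need not be square summable, and a piece of a trajectory may satisfy the right difference equation without being a trajectory. We now show that a realization exists all the same.

\begin{theorem}\label{thm:exist}
For any $m\times m$ spectral density $\Phi$ on $\Tbb^d$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\Phi$ is rational;
\item[(ii)] $\Phi$ has a Markov realization of finite dimension;
\item[(iii)] $\alpha(\Phi)<\infty$;
\item[(iv)] $\rho(V)<|V|$ for some finite set $V$.
\end{enumerate}
\end{theorem}

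We need a uniqueness statement for difference equations. For $1\le j\le d$, write $t=(t',t'')\in\Zbb^j\times\Zbb^{d-j}$ and $\theta=(\theta',\theta'')$ accordingly. Let $X_j$ be the vector space of sequences $\psi$ such that $\psi(t',\cdot)\in\ell^2(\Zbb^{d-j})$ for all $t'$ and
\[
\|\psi(t',\cdot)\|_{\ell^2}\to0\quad\text{as }|t'|\to\infty .
\]
A sequence stays in $X_j$ when any of its values are replaced by zero.

\begin{lemma}\label{lem:unique}
If $\psi\in X_j$ and $q\psi=0$ for a nonzero scalar polynomial $q$ in $z_j,\dots,z_d$, then $\psi=0$.
\end{lemma}

\begin{proof}
Fix a component of $\psi$ and the indices $t_1,\dots,t_{j-1}$. Let $\psi_k(\theta'')$ be the Fourier transform in $t''$ of the slice $t_j=k$. Then $\psi_k\to0$ in $L^2$ as $|k|\to\infty$. After dividing $q$ by a power of $z_j$, the equation reads
\[
b_0(\theta'')\psi_k+b_1(\theta'')\psi_{k-1}+\dots+b_\ell(\theta'')\psi_{k-\ell}=0,\qquad k\in\Zbb,
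\]
with $b_0b_\ell\ne0$ almost everywhere. If $\ell=0$ we are done. Otherwise the vectors $\phi_k=(\psi_k,\dots,\psi_{k-\ell+1})^\top$ satisfy $\phi_k=\Theta^k\phi_0$ for all $k\in\Zbb$, with a companion matrix $\Theta(\theta'')$ that is invertible almost everywhere.

Choose $k_i\to\infty$ such that $\phi_{k_i}\to0$ and $\phi_{-k_i}\to0$ almost everywhere. At almost every $\theta''$, the vector $\phi_0$ then lies in the $\Theta$-invariant subspace $\{a:\Theta^{k_i}a\to0,\ \Theta^{-k_i}a\to0\}$. This subspace contains no eigenvector, since $\lambda^{k_i}$ and $\lambda^{-k_i}$ cannot both tend to zero. Hence it is trivial, and $\phi_0=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Lemmas~\ref{lem:area} and~\ref{lem:kronecker} give (ii)$\Rightarrow$(iii)$\Rightarrow$(iv)$\Rightarrow$(i). Assume (i), with $\Phi\not\equiv0$. By Lemma~\ref{lem:artin}, $\Phi=WW^*$ with a rectangular rational matrix $W$, and $W\in L^2$ because $\tr\Phi$ is integrable. Let $\varepsilon$ be a normalized white noise and put $w=(W\varepsilon,\varepsilon)$. The first block of $w$ has the density $\Phi$. Moreover,
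\[
\Kcal_w=\{(Wv,v):v\in\ell^2\},
\]
and two trajectories are orthogonal exactly when their second blocks are orthogonal in $\ell^2$. By Proposition~\ref{prop:compress}, it suffices to prove that $w$ splits at some finite distance.

Let $q_0$ be a nonzero scalar polynomial such that $q_0W$ is a polynomial matrix. For $1\le j\le d$, Proposition~\ref{prop:marginal} gives a nonzero polynomial $q_j$ in $z_{j+1},\dots,z_d$, with $q_d=1$, such that $|q_j|^2\int_{\Tbb^j}\tr\Phi\,\dd\theta'$ is essentially bounded. We claim that
\begin{equation}\label{eq:decay}
q_jWv\in X_j\qquad\text{for all }v\in\ell^2,\quad1\le j\le d .
\end{equation}
Indeed, $q_jWv$ is the sequence of Fourier coefficients of the integrable function $h=q_jW\hat v$, where $\hat v=\sum_tv(t)z^t$. By the Cauchy--Schwarz inequality,
\[
\Bigl(\int_{\Tbb^j}|h|\,\dd\theta'\Bigr)^2\le\mathrm{const}\cdot\int_{\Tbb^j}|\hat v|^2\,\dd\theta' .
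\]
So the Fourier coefficients of $h$ in $\theta'$ are dominated by a fixed square integrable function of $\theta''$. They tend to zero almost everywhere by the Riemann--Lebesgue lemma, and hence in $L^2$. Parseval's identity gives \eqref{eq:decay}.

Let $r\geq1$ bound the degrees of $q_0W,q_0,q_1,\dots,q_d$. Suppose that $(Wv,v)=(u_1,v_1)+(u_2,v_2)$, with supports at distance greater than $r$, and put $\omega=u_1-Wv_1$. We show by induction that $q_j\omega=0$ for $j=0,\dots,d$.

The two sequences $q_0u_i-(q_0W)v_i$ have disjoint supports and add up to zero, so $q_0\omega=0$. Assume that $q_{j-1}\omega=0$. The sequences $q_ju_1$ and $q_ju_2$ have disjoint supports and add up to $q_jWv\in X_j$, so $q_ju_1\in X_j$. Applying \eqref{eq:decay} also to $v_1$, we find that $\psi=q_j\omega$ lies in $X_j$. It satisfies $q_{j-1}\psi=0$, and $q_{j-1}$ involves only $z_j,\dots,z_d$. Lemma~\ref{lem:unique} gives $q_j\omega=0$.

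For $j=d$ we get $u_1=Wv_1$, and then $u_2=Wv_2$. Both pieces are therefore trajectories. They are orthogonal because $v_1$ and $v_2$ have disjoint supports.
\end{proof}

\begin{remark}
For small $\nu$, the optimal measure found in \cite[Section~7]{ZFKZ} is the sum of a rational density and a singular measure. The singular part enters the cost and the constraints only through finitely many integrals of continuous functions. By Carath\'eodory's theorem it can be replaced by finitely many point masses of rank one. Each of these is realized by a scalar field $\xi e^{i\langle t,\theta\rangle}$, which is Markov because one sample determines it. Stacking uncorrelated Markov fields gives a Markov field. So in that case, too, there is an optimal spectrum with a finite-dimensional realization.
\end{remark}

\section{Concerning regular realizations}\label{sec:regular}

The states constructed so far obey linear relations, so their spectra are rank deficient. For computations one may prefer a state with a positive definite nearest-neighbor precision \eqref{eq:pencil}. The next theorem obtains one directly from a matrix fraction. It uses neither a spectral factor nor a sum of squares.

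\begin{theorem}\label{thm:regular}
Let $d\ge2$. A density $\Phi\in\Sfrak_m$ has a regular realization if and only if $\Phi=A^{-1}B$ with polynomial matrices $A,B$ that are invertible at every point of $\Tbb^d$. If these have degree at most $n$, then
\[
\Nreg(\Phi)\le15\,m\,(n+1)^{d/2}.
\]
\end{theorem}

We first write $\Phi^{-1}$ as the transfer function of a noncausal model of Roesser type \cite{Roesser}. The size is kept small by splitting the monomials into two groups, as in the evaluation scheme of Paterson and Stockmeyer \cite{PS}.

\begin{lemma}\label{lem:roesser}
For $A,B$ as in Theorem~\ref{thm:regular}, one can write $B^{-1}A=2E(Z-K)^{-1}G$. Here $E,G,K$ are constant, $Z$ is a diagonal matrix of size $s\le7m(n+1)^{d/2}$ with diagonal entries in $\{1,z_1^{\pm1},\dots,z_d^{\pm1}\}$, and $Z-K$ is invertible on $\Tbb^d$.
\end{lemma}

\begin{proof}
Put $P=\{0,\dots,n\}$ and $\lambda=(n+1)^{d/2}$. We choose connected sets $\Delta_1,\Delta_2\subset\Zbb^d$, both containing $0$, such that
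\[
P^d\subset\Delta_1+\Delta_2,\qquad|\Delta_1|\le2\lambda,\qquad|\Delta_2|\le3\lambda .
\]
For $d=2h$, take $\Delta_1=P^h\times\{0\}^h$ and $\Delta_2=\{0\}^h\times P^h$. For $d=2h+1\geq3$, put $b=\lceil\sqrt{n+1}\,\rceil$ and take
\begin{align*}
\Delta_1&=P^h\times\{0,\dots,b-1\}\times\{0\}^h,\\
\Delta_2&=\bigl(\{0\}^h\times(P\cap b\Zbb)\times P^h\bigr)\cup\bigl(\{0\}^h\times P\times\{0\}^h\bigr).
\end{align*}
There are constant $m\times2m$ matrices $M_{lk}$ such that
\[
\begin{bmatrix}A&I-B\end{bmatrix}=\sum_{l\in\Delta_2}\sum_{k\in\Delta_1}M_{lk}z^{l+k}.
\]

Choose a spanning tree of each $\Delta_i$ rooted at $0$. Let $k^-$ be the parent of $k$, with the convention $0^-=0$. Given $u\in\Cbb^m$, consider the following equations for $\xi_k\in\Cbb^{2m}$, $k\in\Delta_1$, and $\eta_l\in\Cbb^m$, $l\in\Delta_2$:
\[
\xi_0=\begin{bmatrix}u\\\eta_0\end{bmatrix},\qquad z^{k^--k}\xi_k=\xi_{k^-}\quad(k\ne0),\qquad z^{l^--l}\eta_l=\sum_{k\in\Delta_1}M_{lk}\xi_k+\sum_{c\text{ child of }l}\eta_c .
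\]
For the stacked unknown $\chi$ they read $Z\chi=K\chi+Gu$, and their number is $s=2m|\Delta_1|+m|\Delta_2|\le7m\lambda$.

The second group gives $\xi_k=z^k\xi_0$. Multiply the third by $z^l$ and sum over $l$. The terms with $\eta_l$, $l\neq0$, cancel, and we obtain $\eta_0=Au+(I-B)\eta_0$, that is, $\eta_0=B^{-1}Au$. At any point of the torus, $u=0$ therefore forces $\eta_0=0$, then $\xi_k=0$ for all $k$, and then $\eta_l=0$ for all $l$, starting from the leaves. Hence $Z-K$ is invertible there. Define $E$ by $E\chi=\eta_0/2$.
\end{proof}

The following proposition plays the role of the positive real lemma, since it turns an algebraic model into a positive one. The correction term in its proof is an exact penalty of the kind used in constrained optimization \cite{DG}.

\begin{proposition}\label{prop:positive}
Let $\Phi\in\Sfrak_m$ and $\Phi^{-1}=2E(Z-K)^{-1}G$, where $E,G,K,Z$ have the properties listed in Lemma~\ref{lem:roesser} and the size $s$ is arbitrary. Then $\Nreg(\Phi)\le m+2s$.
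\end{proposition}

\begin{proof}
Put $T=Z-K$ and, on $\Tbb^d$,
\[
H=\begin{bmatrix}0&E&G^*\\E^*&0&-T^*\\G&-T&0\end{bmatrix},\qquad C=\begin{bmatrix}I_m&0&0\end{bmatrix},\qquad\Pi=I-C^*C .
\]
The lower right $2s\times2s$ block of $H$ is invertible, and its Schur complement is $ET^{-1}G+G^*T^{-*}E^*=\Phi^{-1}$. By continuity, this matrix is positive definite at every point of $\Tbb^d$. So the Hermitian matrix $H$ is invertible on $\Tbb^d$, and $CH^{-1}C^*=\Phi>0$. By compactness, $H^{-1}+\kappa\Pi>0$ on $\Tbb^d$ for a large constant $\kappa$. Hence
\[
L:=H(H^{-1}+\kappa\Pi)H=H+\kappa H\Pi H>0\quad\text{on }\Tbb^d .
\]
Since $\Pi C^*=0$, we have $LH^{-1}C^*=C^*$, and therefore $CL^{-1}C^*=CH^{-1}C^*=\Phi$.

It remains to check that $L$ has the form \eqref{eq:pencil}. Write $H=H_0+J$, where $H_0$ is constant and $J$ consists of the two blocks $-Z^*$ and $-Z$. Then $\Pi J=J\Pi=J$, and $J^2=\Pi$ because $Z$ is unitary. Thus
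\[
H\Pi H=H_0\Pi H_0+H_0J+JH_0+\Pi ,
\]
which contains no product of two shifts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
The sufficiency and the bound follow from Lemma~\ref{lem:roesser} and Proposition~\ref{prop:positive}. Conversely, let $\Phi=CL^{-1}C^*$ with $L>0$ on $\Tbb^d$. For a suitable monomial $z^k$, the matrices $A=z^k(\det L)I_m$ and $B=A\Phi$ are polynomial. Both are invertible on $\Tbb^d$, since $\Phi$ is continuous and coercive.
\end{proof}

\section{Minimal realization of covariance data}\label{sec:partial}

We now return to the extension problem. The next result shows that the orders in Theorems~\ref{thm:main} and~\ref{thm:regular} cannot be improved, even if only finitely many covariances have to be reproduced.

\begin{theorem}\label{thm:partial}
Let $d\ge2$, $n\ge1$, and $\nu=\lceil d/2\rceil+1$.
\begin{enumerate}
\item[(a)] For all data in $\Cfrak_+$, the extension \eqref{eq:Phinu} satisfies
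\[
N(\Phi_\nu)\le c_d\,\nu\,mn,\qquad\Nreg(\Phi_\nu)\le15\,m\,(2\nu n+1)^{d/2}.
\]
\item[(b)] For Lebesgue almost all data in $\Cfrak_+$, the following holds. If $x$ is a $\Cbb^N$-valued Markov field and $Cx$ has the given covariances on $\Lambda_n$, then
\[
N\ge\frac{mn}{4d}.
\]
If in addition $x$ has a spectral density in $\Sfrak_N$, then
\[
N\ge\frac{m\,(2n+1)^{d/2}}{\sqrt{2d+3}} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The inverse density $R^\nu$ has exponents in $\Lambda_{\nu n}$. Apply the last assertion of Theorem~\ref{thm:main}, and apply Theorem~\ref{thm:regular} with $B=(z_1\cdots z_d)^{\nu n}I$ and $A=BR^\nu$.

(b) Put $\ell=\lceil n/2\rceil$ and $V=\{1,\dots,\ell\}^d$. Since $2\ell-1\le n$, the square matrix
\[
[\Sigma_{t-s}]_{t\in V+\ell\eb_1,\ s\in V}
\]
involves only the given covariances. Its determinant is a polynomial on the real vector space that contains $\Cfrak_+$. It equals $1$ when $\Sigma_{\pm\ell\eb_1}=I$ and all other $\Sigma_k$ vanish, so it is nonzero almost everywhere. For such data every extension has $\rho(V)=m\ell^d$, and Lemma~\ref{lem:area} gives $N\ge m\ell/(2d)\ge mn/(4d)$.

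For the second bound, note that $N\ge m$ because $\Sigma_0>0$. The pairs $(C,L)$, with $L$ as in \eqref{eq:pencil} and $L>0$ on $\Tbb^d$, form an open subset of a real vector space of dimension
\[
2mN+(2d+1)N^2\le(2d+3)N^2 .
\]
The Fourier coefficients of $CL^{-1}C^*$ depend smoothly on $(C,L)$. If $(2d+3)N^2<m^2(2n+1)^d$, the data obtained in this way form a null set. It remains to discard these finitely many null sets.
\end{proof}

\begin{remark}
For $d=2$ the two orders coincide. For $d\ge3$ and $n$ large in terms of $d$, they differ, and for almost all data no realization of minimal dimension is regular. The state $\Fcal y$ has $O(mn)$ components and yet carries all the $m^2(2n+1)^d$ parameters of $R$. This is possible because a degenerate Markov field need not be specified by a nearest-neighbor energy, as is known for finite alphabets \cite{Moussouris,CM}.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

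We have shown that rationality of an M$^2$ spectral density is exactly the condition for a finite-dimensional Markov realization. For nonconstant, bounded, and coercive densities, the least state dimension is comparable to the degree, with constants that depend only on $d$ and $m$. For fixed $d\geq2$, the minimal dimension needed to reproduce almost all feasible covariance data on $\Lambda_n$ has order $mn$, and it has order $mn^{d/2}$ if the state must be regular. The $\tau$-divergence estimator with a white prior and $\nu=\lceil d/2\rceil+1$ attains both orders.

Three questions remain open. For densities that are unbounded or not coercive, our construction relies on Artin's theorem and gives no linear bound on the dimension. For an individual matricial density, the two sides of \eqref{eq:main} differ by a factor proportional to $m$, and we do not know whether $N(\Phi)$ is bounded by $m+\alpha(\Phi)$ times a constant that depends only on $d$. Finally, we do not know whether the exponential growth of $c_d$ is necessary.

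\appendix

\section{Ancillary results}\label{sec:appendix}

The first lemma is a standard consequence of Artin's theorem, which states that a nonnegative real rational function of $d$ real variables is a sum of squares of real rational functions \cite[Chapter~6]{BCR}.

\begin{lemma}\label{lem:artin}
A rational matrix $\Phi$ that is positive semidefinite almost everywhere on $\Tbb^d$ equals $WW^*$ there, for some rectangular rational matrix $W$.
\end{lemma}

\begin{proof}
If $\Phi\not\equiv0$, then some diagonal entry $\Phi_{ii}$ is not identically zero. Let $\varphi$ be the $i$th column. The matrix $\Phi-\varphi\varphi^*/\Phi_{ii}$ is rational and positive semidefinite, and it has at least one more zero row than $\Phi$. Repeating this step gives $\Phi=\sum_if_i\varphi_i\varphi_i^*$ with rational columns $\varphi_i$ and rational functions $f_i\ge0$. In the real variables $\tan(\theta_j/2)=i(z_j-1)/(z_j+1)$, each $f_i$ is a sum of squares by Artin's theorem.
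\end{proof}

For the next result we use basic facts on semialgebraic functions \cite[Chapter~2]{BCR}. We also use resolution of singularities in the following form \cite{Atiyah}. Near any point, finitely many nonzero real analytic functions can be pulled back, by a proper analytic map that is an isomorphism outside a null set, to functions that are locally monomials times nonvanishing factors. The Jacobian of the map can be taken to have this form too.

\begin{proposition}\label{prop:marginal}
Let $f\ge0$ be rational and integrable on $\Tbb^d$, and let $1\le j\le d$. There is a nonzero polynomial $q$ in $z_{j+1},\dots,z_d$ such that $|q|\int_{\Tbb^j}f\,\dd\theta_1\cdots\dd\theta_j$ is essentially bounded on $\Tbb^{d-j}$.
\end{proposition}

\begin{proof}
We may assume that $f\not\equiv0$ and $j<d$. Resolve the numerator and the denominator of $f$. By compactness, $\int f^p$ is finite if and only if finitely many monomials $\prod_i|x_i|^{pa_i+b_i}$ are integrable near the origin, that is, if and only if all the exponents exceed $-1$. These strict inequalities hold for $p=1$. Hence $f\in L^p$ for some rational $p>1$.

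Cover the torus by the $2^d$ charts $s_k=i(\epsilon_kz_k-1)/(\epsilon_kz_k+1)\in[-1,1]$, with $\epsilon_k=\pm1$. Their Jacobians are bounded above and below. In each chart $f$ is semialgebraic, once it is set to zero where it is undefined. Write $s=(s_1,\tilde s)$, and let $\lambda(a,\tilde s)$ be the length of $\{s_1\in[-1,1]:f(s_1,\tilde s)>a\}$. By cylindrical decomposition, $\lambda$ is semialgebraic. So is
\[
g(\tilde s)=\sup_{a>0}a\,\lambda(a,\tilde s)^{1/p},
\]
which we set to zero where the supremum is infinite. Chebyshev's inequality bounds the supremum by $(\int f^p\,\dd s_1)^{1/p}$. So it is finite almost everywhere, and $g\in L^p$. Moreover, almost everywhere,
\[
\int_{-1}^1f\,\dd s_1=\int_0^\infty\lambda(a,\tilde s)\,\dd a\le\int_0^\infty\min\{2,(g/a)^p\}\,\dd a\le\Bigl(2+\frac1{p-1}\Bigr)g .
\]
Applying this step $j$ times, we bound $\int f\,\dd s_1\cdots\dd s_j$ almost everywhere by a semialgebraic function $F\geq0$ of $s_{j+1},\dots,s_d$.

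Such a function satisfies an equation $h_0F^\ell+h_1F^{\ell-1}+\dots+h_\ell=0$, with polynomials $h_i$, $h_0\not\equiv0$, and $\ell\ge1$. Considering $F\le1$ and $F>1$ separately gives $|h_0|F\le\sum_i|h_i|$, which is bounded on the cube. The function $h_0\prod_{k>j}(1+\epsilon_kz_k)^{\deg h_0}$ is a nonzero polynomial in $z_{j+1},\dots,z_d$, and on the chart it is bounded by a multiple of $|h_0|$. Let $q$ be the product of these polynomials over all charts.
\end{proof}

The last result is the case of a white prior in \cite[Theorem~5.1 and Proposition~6.1]{ZFKZ}, where it is stated for $\nu\ge md/2+1$. We recall the argument in order to remove the factor $m$.

\begin{proposition}\label{prop:tau}
For every integer $\nu\ge d/2+1$, all data in $\Cfrak_+$ are matched by a density of the form \eqref{eq:Phinu}.
\end{proposition}

\begin{proof}
Let $\Phi_0\in\Sfrak_m$ match the data. Up to an affine change, the dual function of \cite{ZFKZ} is
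\[
J_\nu(R)=\int_{\Tbb^d}\tr\Bigl(R\,\Phi_0+\frac{R^{1-\nu}}{\nu-1}\Bigr)\dd\mu ,
\]
defined on trigonometric polynomials $R\ge0$ with exponents in $\Lambda_n$. The integrand is $+\infty$ where $R$ is singular. The function $J_\nu$ is lower semicontinuous by Fatou's lemma, and its sublevel sets are bounded because $\Phi_0$ is coercive. So it has a minimizer $R$, with a finite value.

Suppose that $R(\theta_0)v=0$ for a unit vector $v$. The smooth nonnegative function $v^*Rv$ is then $O(|\theta-\theta_0|^2)$, and so is the least eigenvalue of $R$. Hence $\tr R^{1-\nu}\ge c\,|\theta-\theta_0|^{-2(\nu-1)}$ near $\theta_0$, with $c>0$. This is not integrable, because $2(\nu-1)\ge d$. Thus $R>0$ on $\Tbb^d$. The stationarity condition at this interior point says that $R^{-\nu}$ and $\Phi_0$ have the same Fourier coefficients on $\Lambda_n$.
\end{proof}

\end{document}
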